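# Pure and low-entropy bosonic states with Gaussian higher moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to universal constants, how many moments a pure bosonic state can share with any given mixed Gaussian state. The answer is the entropy photon number of the Gaussian state, and a similar formula holds for every rank. In particular, every non-Gaussian pure state with mean photon number $E$ violates Wick's theorem at order $O(E+1)$, on any number of modes, and this is optimal. For $t$ at least the number of modes, we also find the least entropy compatible with the first $t$ Gaussian moments, up to a constant per mode.

---

Moments are among the most accessible data about a bosonic state. Iosue *et al.* [1] developed a theory of higher moments and used it to learn states and to construct symplectic invariants. Their mixed $G_t$ states *maximize* the entropy given the first $t$ moments. They also observed that the low moments of a pure state can be so symmetric that they hide every passive Gaussian unitary. These two points suggest looking at the opposite end of the set of states with prescribed moments. We ask: *How pure can a state be if its first $t$ moments are those of a mixed Gaussian state?*

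In this work, we answer this question for every Gaussian state, first in terms of rank and then in terms of entropy. Classically, a non-Gaussian distribution of unit variance can match Gaussian moments to any finite order. Pure quantum states obey a limit, which we locate with constants independent of the number of modes, the temperatures, and the squeezing.

*Gaussian impostors.—* We consider states with finite moments of every order and use natural logarithms.

**Definition 1.** Let $\tau$ be a mixed Gaussian state. A state $\rho$ is a *$t$-impostor* of $\tau$ if $\operatorname{Tr}\rho A=\operatorname{Tr}\tau A$ for every polynomial $A$ of degree $\le t$ in the quadratures. Let $t_r(\tau)$ be the largest $t$ for which $\tau$ has a $t$-impostor of rank $\le r$.

Gaussian unitaries preserve degree, rank, and entropy. By Williamson's theorem [2], we may therefore take
$$
\tau=\bigotimes_{i=1}^n(1-q_i)\,q_i^{a_i^\dagger a_i},\qquad q_i=\frac{N_i}{N_i+1},
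$$
where $\nu_i=N_i+\frac12$ are the symplectic eigenvalues. If $N_i=0$, every 2-impostor has mode $i$ in the vacuum, and we discard that mode. Thus $n$ always counts the modes with $N_i>0$. The entropy is $S(\tau)=\sum_i g(N_i)$, where $g(x)=(x+1)\log(x+1)-x\log x$.

*Impostors of bounded rank.—* Define $\mathcal N_r$ by
$$
n\,g(\mathcal N_r/n)=S(\tau)+\log r .
$$
The number $\mathcal N_1$ is the total entropy photon number [3] of $\tau$. It is the least mean photon number that an $n$-mode state of entropy $S(\tau)$ can have.

**Theorem 2.** *There are universal constants $c,C>0$ such that, for every mixed Gaussian state $\tau$ and every integer $r\ge1$,*
$$
\lfloor c\,\mathcal N_r\rfloor\le t_r(\tau)\le C\,\mathcal N_r+3 .
$$

The proof gives $c=10^{-8}$ and $C=2500$, which we have not optimized.

For one mode with $N\gg1$, the theorem gives $t_r=\Theta(rN)$. For $n$ modes at a common temperature, with $E\gg1$ photons in total, it gives $t_1=\Theta(E)$ at every density $E/n$. In general, however, energy does not determine the answer. Appending one mode with any occupation $0<N_2\le1$ to a mode with $N\gg1$ lowers $t_1$ from $\Theta(N)$ to $\Theta(\sqrt N)$.

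A state is a $t$-impostor of the Gaussian state with the same mean and covariance exactly when the cumulants of its Wigner function of orders $3,\dots,t$ vanish. This gives the following consequence.

**Corollary 3.** *Every non-Gaussian pure state with mean photon number $E$ has a nonzero cumulant of some order between $3$ and $CE+4$. Conversely, for every $n$ and every $E\ge2/c$, there is a non-Gaussian pure state on $n$ modes, with mean photon number $E$, whose cumulants of orders $3,\dots,\lfloor cE\rfloor$ all vanish.*

For a pure state, the entropy of the associated Gaussian state is its relative entropy of non-Gaussianity [4]. Theorem 2 therefore says that only highly non-Gaussian pure states can obey Wick's theorem to high order.

*Impostors of least entropy.—* Rank is sensitive to arbitrarily small eigenvalues, so we also consider entropy. Write $[x]_+=\max(x,0)$.

**Theorem 4.** *Let $t\ge\max(n,2)$, and let $S_{\min}$ be the infimum of the entropies of the $t$-impostors of $\tau$. Then*
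$$
\big|S_{\min}-[F]_+\big|\le9n,\qquad F=\sum_{i=1}^n\log\frac{\nu_i\,t}{t+n\nu_i^2}.
$$

Suppose all modes have the same occupation $N\gg1$. Up to an additive constant, the entropy per mode certified by the moments is $0$ for $t\le nN$, then $\log(t/nN)$ for $nN\le t\le nN^2$, and $\log N$ afterwards. Excluding purity thus takes order $nN$, while certifying the full entropy takes order $nN^2$.

The proofs are in the Supplemental Material. To convey the idea, consider a pure impostor $\psi$ of one hot mode. Apply to $\psi$ the orthogonal polynomials of $\tau$ of degree at most $k\approx t/2$. This produces about $k^2$ orthogonal vectors, each with mean photon number $O(Nk)$. At that energy one mode has room for only $O(Nk)$ orthogonal vectors, so $k=O(N)$.

For the converse, apply $\sqrt\tau$ to an ideal Gottesman–Kitaev–Preskill (GKP) state [5]. Each moment of the resulting vector is a sum over a phase-space lattice. The origin contributes the thermal moment. At orders up to a small multiple of $N$, the other points contribute $e^{-\Omega(N)}$ in suitable units. A fixed-point argument then removes this error exactly.

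For many modes we use a random lattice. When $t\le n$ we instead use random phases in the Fock basis, after removing the largest eigenvalues of $\tau$ without changing its low moments. In both cases, the coldest modes are purified into an error-correcting code on the others.

*Comparison to prior work.—* Marcinkiewicz's theorem and its bosonic versions [6] show that a state is Gaussian if all its cumulants *beyond* some order vanish. Corollary 3 concerns an initial segment of the cumulants. Hudson's theorem [7] also characterizes pure Gaussian states, but it uses the entire Wigner function. Distinct states with identical moments are studied in Ref. [8]. Since a Gaussian state is determined by its full moment sequence, our question is one of finite order.

Recent work tests the Gaussianity of states that are promised to be pure [9]. Under that promise, the exact covariance matrix already decides Gaussianity. Our results say when moments can establish *mixedness* with no promise. We know of no earlier bounds of the form of Theorems 2 and 4.

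Several ingredients of the proofs are known. The dimension count is an entropic form of the quantum Hamming bound [10], and our codes satisfy Knill–Laflamme conditions [11] with prescribed values. Approximately thermal statistics occur in random pure states [12] and in finite-energy GKP states [13]. Our lattice average follows Buser and Sarnak [14], whose argument was applied to GKP codes in Ref. [15]; see Ref. [16] for the design properties of such ensembles. We combine it with Gallager's expurgation inequality [17]. Topological arguments for exact moment identities are familiar from spherical designs [18].

*Conclusion.—* The order to which a pure state can reproduce a Gaussian state is fixed, up to constants, by the entropy and the number of mixed modes. Several questions remain. Firstly, the sharp constant is unknown even for one mode. Secondly, our impostors come from an existence proof, and we do not know whether they can be prepared efficiently. Finally, one can ask for the least rank and entropy compatible with the moments of a general mixed $G_t$ state.

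## End Matter

### Hiding passive unitaries

Ref. [1] defines $T(\psi_0)$ as the least moment order from which a passive unitary $\mathcal U_W$ acting on $\psi_0$ can be learned, and asks for states with large $T$. Let $\psi_0$ be a pure $t$-impostor, with $t\ge4$, of the thermal state with all $N_i=E/n$. That thermal state is invariant under passive unitaries, so the first $t$ moments of $\mathcal U_W\psi_0$ do not depend on $W$. The states $\mathcal U_W\psi_0$ are not all equal, because the total photon number of $\psi_0$ has nonzero variance. For every $n$ and all $E\ge4/c$, Theorem 2 therefore gives states with mean photon number $E$ and $T(\psi_0)>cE$.

### Approximate agreement

The rank obstruction tolerates small errors. Suppose that all $q_i\ge\theta>0$ and that $t>t_r(\tau)$. Apply Lemma S5 below to a purification of any state $\rho$ of rank $\le r$. It shows that some Wick polynomial $W_\mu$ from Eq. (S3), with $0<|\mu|\le3t$, satisfies
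$$
|\operatorname{Tr}\rho W_\mu|>\frac{\theta^{2t}}{4\cdot32^t\binom{2n+t}{t}^2},
$$
whereas $\operatorname{Tr}\tau W_\mu=0$. We do not claim that this bound is sharp.

---

# Supplemental Material

## I. Impostors and codes: main results

Write $\langle A\rangle=\operatorname{Tr}\tau A$, and let $\|\cdot\|$ be the operator norm. For a set $J$ of modes, $\tau_J$ is the marginal of $\tau$ and $\mathcal S_J$ is the space of Schwartz wave functions.

A *$(t,R,r)$-code on $J$* is a linear map $V:\mathbb C^R\to\mathcal S_J\otimes\mathbb C^r$ such that
$$
V^\dagger AV=\langle A\rangle\,\mathbb I_R
$$
for every polynomial $A$ of degree $\le t$ in the modes of $J$. Here $A$ acts trivially on $\mathbb C^r$. For $J=\emptyset$, a code is simply an isometry, and one exists whenever $r\ge R$.

Theorem 2 rests on one obstruction and two constructions.

**Theorem S1.** *If $\tau$ has a $t$-impostor of rank $\le r$, then $t\le2500\,\mathcal N_r+3$.*

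**Theorem S2.** *Let $t\ge n$, suppose that $N_i\ge1$ for all $i\in J$, and set*
$$
Z=2e^n\prod_{i\in J}\frac{24t}{n\nu_i}.
$$
*If $r\ge ZR$, there is a $(t,R,r)$-code on $J$.*

**Theorem S3.** *Let $1\le t\le n$ and $\ell=t\log(en/t)$. Suppose that $N_i\ge t/n$ for all $i\in J$, that $S(\tau_J)\ge1260\,\ell$, and that $R\le e^{2\ell}$. Then there is a $(t,R,1)$-code on $J$.*

Section II collects preliminary lemmas. Sections III–V prove these three theorems. Section VI deduces Theorem 2 and Corollary 3, and Section VII proves Theorem 4.

## II. Preliminary lemmas

### A. Entropy estimates

The function $g$ is increasing and concave, with $g(0)=0$. A mode with mean photon number $x$ has entropy at most $g(x)$ [2]. From
$$
g(x)=\int_x^{x+1}(1+\log y)\,dy=\log(1+x)+x\log(1+1/x),
$$
we obtain
$$
\max\{1+\log x,\ \log(1+x)\}\le g(x)\le1+\log(x+\tfrac12).\tag{S1}
$$
For $0<x\le n$, put $\ell(x)=x\log(en/x)$, which is increasing. Since $z\le(1+z)\log(1+z)\le2z$ on $[0,1]$, we have
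$$
x\le\ell(x)\le n\,g(x/n)\le2\ell(x),\qquad
\ell(bx)\le b\log(e/b)\,\ell(x)\quad(0<b\le1).\tag{S2}
$$

### B. Wick polynomials

Define $W_\mu$, for $\mu=(\alpha,\beta)\in\mathbb N_0^{2n}$, by the formal series
$$
G(u,v)=\prod_i e^{u_ia_i^\dagger/\sqrt{N_i+1}}\,e^{v_ia_i/\sqrt{N_i+1}}\,e^{-q_iu_iv_i}
=\sum_{\alpha,\beta}\frac{u^\alpha v^\beta}{\sqrt{\alpha!\,\beta!}}\,W_{(\alpha,\beta)}.\tag{S3}
$$
The $W_\mu$ with $|\mu|\le t$ form a basis of the polynomials of degree $\le t$. There are $M=\binom{2n+t}{t}$ of them. With $\bar\mu=(\beta,\alpha)$, we have $W_\mu^\dagger=W_{\bar\mu}$.

The Gaussian moment formula and the commutation relations give
$$
\langle G(u,v)\rangle=1,\qquad
G(u,v)G(u',v')=G(u+u',v+v')\,e^{\sum_i(v_iu_i'+q_iu_iv_i')}.
$$
Comparing coefficients, we find
$$
\langle W_\mu\rangle=\delta_{\mu,0},\qquad
\langle W_{(\alpha,\beta)}W_\lambda\rangle=q^\alpha\,\delta_{\lambda,(\beta,\alpha)},\tag{S4}
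$$
and
$$
W_\mu W_\lambda=\sum_{\kappa\le\mu,\ \bar\kappa\le\lambda}q^{\kappa'}
\left[\binom\mu\kappa\binom\lambda{\bar\kappa}\binom{\mu+\lambda-\kappa-\bar\kappa}{\mu-\kappa}\right]^{1/2}W_{\mu+\lambda-\kappa-\bar\kappa},\tag{S5}
$$
where $\kappa'$ is the first half of $\kappa$.

Let $\|A\|_W$ be the sum of the absolute values of the coefficients of $A$ in this basis. The last binomial in (S5) is at most $2^{|\mu|+|\lambda|}$. Applying Cauchy–Schwarz to the other two gives
$$
\|W_\mu W_\lambda\|_W\le2^{|\mu|+|\lambda|}.\tag{S6}
$$

Let $D(\zeta)=\exp\sum_i(\zeta_ia_i^\dagger-\bar\zeta_ia_i)$ and $Q(\zeta)=\sum_i\nu_i|\zeta_i|^2$, so that $\langle D(\zeta)\rangle=e^{-Q(\zeta)}$. We use the same notation on subsets of modes.

**Lemma S4.** $\big|\operatorname{Tr}[\sqrt\tau\,W_\mu\sqrt\tau\,D(\zeta)]\big|\le2^{|\mu|/2}e^{-Q(\zeta)/2}$.

*Proof.* We have $\sqrt\tau a_i^\dagger=\sqrt{q_i}\,a_i^\dagger\sqrt\tau$ and $a_i\sqrt\tau=\sqrt{q_i}\sqrt\tau\,a_i$. For operators $L_j$ linear in the quadratures, we also have
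$$
\langle e^{L_1}e^{L_2}e^{L_3}\rangle=\exp\Big(\tfrac12\sum_j\langle L_j^2\rangle+\sum_{j<k}\langle L_jL_k\rangle\Big).
$$
Together these give
$$
\operatorname{Tr}[\sqrt\tau\,G(u,v)\sqrt\tau\,D(\zeta)]=e^{-Q(\zeta)}\exp\sum_i\sqrt{N_i}\,(v_i\zeta_i-u_i\bar\zeta_i).
$$
With $z_i=N_i|\zeta_i|^2$, the quantity to be bounded is therefore $e^{-Q}\sqrt{z^{\alpha+\beta}/(\alpha!\beta!)}$. Now use $z_i^j/j!\le2^je^{z_i/2}$ and $\sum_iz_i\le Q$. ∎

### C. From approximate codes to exact impostors

**Lemma S5.** *Let $t\ge1$ and $q_i\ge\theta$ on $J$, where $0<\theta<1$. Suppose that $V_0:\mathbb C^R\to\mathcal S_J\otimes\mathbb C^r$ satisfies*
$$
\|V_0^\dagger W_\mu V_0-\delta_{\mu,0}\mathbb I\|\le\varepsilon:=\frac{\theta^{2t}}{4\cdot32^tM^2}
$$
*for all $\mu$ on $J$ with $|\mu|\le3t$. Then there is a $(t,R,r)$-code on $J$.*

*Proof.* All indices below are on $J$ and have degree $\le t$. Set $y=\theta^t/(2\cdot32^tM^2)$. Let $\mathcal K$ be the compact convex set of families of $R\times R$ matrices $Y_\mu$ with $Y_{\bar\mu}=Y_\mu^\dagger$ and $\|Y_\mu\|\le y$. For $Y\in\mathcal K$, put
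$$
V=V_0+\sum_\mu W_\mu V_0Y_\mu .
$$
Then
$$
\begin{aligned}
V^\dagger W_\lambda V={}&V_0^\dagger W_\lambda V_0
+\sum_\mu\big(V_0^\dagger W_\lambda W_\mu V_0\,Y_\mu+Y_\mu^\dagger\,V_0^\dagger W_{\bar\mu}W_\lambda V_0\big)\\
&+\sum_{\mu,\kappa}Y_\mu^\dagger\,V_0^\dagger W_{\bar\mu}W_\lambda W_\kappa V_0\,Y_\kappa .
\end{aligned}
$$
For $\deg A\le3t$, the hypothesis gives $\|V_0^\dagger AV_0-\langle A\rangle\mathbb I\|\le\varepsilon\|A\|_W$, and hence $\|V_0^\dagger AV_0\|\le2\|A\|_W$. By (S6), the double products above have $\|\cdot\|_W\le4^t$ and the triple products have $\|\cdot\|_W\le32^t$.

Let $\lambda=(\alpha,\beta)$. If each $V_0^\dagger AV_0$ in the linear term is replaced by $\langle A\rangle\mathbb I$, then by (S4) that term becomes $d_\lambda Y_{\bar\lambda}$, where $d_\lambda=q^\alpha+q^\beta\ge2\theta^t$. The remainder
$$
H_\lambda(Y)=V^\dagger W_\lambda V-\delta_{\lambda,0}\mathbb I-d_\lambda Y_{\bar\lambda}
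$$
therefore satisfies
$$
\|H_\lambda(Y)\|\le\varepsilon+2M4^t\varepsilon y+2M^2\,32^ty^2\le2\varepsilon+\theta^ty=2\theta^ty .
$$
Moreover, $H_\lambda^\dagger=H_{\bar\lambda}$ and $d_\lambda=d_{\bar\lambda}$. Thus $\Phi(Y)_{\bar\lambda}=-H_\lambda(Y)/d_\lambda$ defines a continuous map of $\mathcal K$ into itself. By Brouwer's theorem it has a fixed point. At that point, $V^\dagger W_\lambda V=\delta_{\lambda,0}\mathbb I$ for all $|\lambda|\le t$. ∎

**Lemma S6.** *Partition the modes into $I$ and $J$, and let $R=\binom{|I|+t}{t}$. If there is a $(t,R,r)$-code on $J$, then $t_r(\tau)\ge t$.*

*Proof.* We use the Richter–Tchakaloff theorem [19]. It states that a probability measure concentrated on a set $\mathcal X\subseteq\mathbb R^m$, with finite moments through degree $t$, shares those moments with a probability measure on at most $\binom{m+t}{t}$ points of $\mathcal X$.

Apply this to the photon-number distribution of $\tau_I$, obtaining at most $R$ Fock states $|x_j\rangle$ with weights $w_j$. For $\deg A_I\le t$, the function $x\mapsto\langle x|A_I|x\rangle$ is a polynomial of degree $\le t/2$. Hence $\sum_jw_j\langle x_j|A_I|x_j\rangle=\langle A_I\rangle$.

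Let $V$ be the code, and set $\psi=\sum_j\sqrt{w_j}\,|x_j\rangle\otimes V|j\rangle$. The code condition removes the cross terms, so $\langle\psi|A_I\otimes A_J|\psi\rangle=\langle A_I\rangle\langle A_J\rangle$ whenever both degrees are at most $t$. Tracing out $\mathbb C^r$ gives the impostor. ∎

## III. Proof of Theorem S1

We may assume $t\ge4$. Write $\mathcal N=\mathcal N_r$ and $k=\lfloor t/2\rfloor-1$. Let $\psi$ purify the impostor with an ancilla $\mathbb C^r$. By (S4), the vectors
$$
\phi_{\alpha,\beta}=q^{-\beta/2}\,W_{(\alpha,\beta)}\psi,\qquad|\alpha|+|\beta|\le k+1,
$$
are orthonormal. For $|\alpha|+|\beta|\le k$, Eq. (S5) gives
$$
a_i\phi_{\alpha,\beta}=\sqrt{N_i(\beta_i+1)}\,\phi_{\alpha,\beta+e_i}+\sqrt{(N_i+1)\alpha_i}\,\phi_{\alpha-e_i,\beta}.
$$
Consider the uniform mixture of the $\phi_{\alpha,\beta}$ over a set $\mathcal A$ of indices of degree $\le k$. Its entropy is $\log|\mathcal A|$. Subadditivity over the ancilla and the modes yields
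$$
\log|\mathcal A|\le\log r+\sum_ig(m_i),\qquad
m_i=\mathbb E_{\mathcal A}\big[N_i(\beta_i+1)+(N_i+1)\alpha_i\big].\tag{S7}
$$
We apply this inequality twice.

First, let $\mathcal A$ contain all indices of degree $\le k$. Then $|\mathcal A|=\binom{2n+k}{2n}\ge(1+k/2n)^{2n}$. By symmetry, $\mathbb E_{\mathcal A}(\alpha_i+\beta_i)\le k/n$, so $1+m_i\le(1+N_i)(1+k/n)$. Eq. (S1) then gives $g(m_i)\le1+g(N_i)+\log(1+k/n)$. Hence
$$
\frac k{4n}\le\frac{(1+k/2n)^2}{1+k/n}\le e^{1+g(\mathcal N/n)}\le e^2\Big(1+\frac{\mathcal N}n\Big),
$$
and so
$$
k\le30(n+\mathcal N).\tag{S8}
$$

Second, let $k'=\min(k,n)$ and $\mathcal A=\{(0,\beta):|\beta|\le k'\}$. Now $m_i\le2N_i$, so $g(m_i)\le2g(N_i)$. Using $1+z\ge\sqrt{ez}$, we also have
$$
\log|\mathcal A|=\log\binom{n+k'}{k'}\ge k'\log(1+n/k')\ge\tfrac12\ell(k').
$$
Thus (S7) gives $\ell(k')\le4n\,g(\mathcal N/n)$. If $\mathcal N\le k'/40$, then (S2) bounds the right side by $\frac15\log(40e)\,\ell(k')<\ell(k')$, a contradiction.

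Therefore $\min(k,n)<40\mathcal N$. Either $k<40\mathcal N$, or $n<40\mathcal N$ and (S8) gives $k\le1230\mathcal N$. Since $t\le2k+3$, the theorem follows. ∎

## IV. Proof of Theorem S2

### A. Description of the code

If $J=\emptyset$, then $r\ge ZR\ge R$ and we are done. Otherwise, let $m=|J|$ and write $\mathbf e(x)=e^{2\pi ix}$.

Choose a symmetric $m\times m$ matrix $X$ and a vector $\varphi\in\mathbb R^m$, with all free entries independent and uniform on $[0,1)$. For a spacing $\Delta>0$ and $j=1,\dots,R$, define
$$
V_0|j\rangle=\Delta^{m/2}\sum_{z\in\mathbb Z^m}\mathbf e\big(\tfrac12z^TXz+j\,\varphi\cdot z\big)\;\sqrt{\tau_J}\,|\Delta z\rangle\otimes|z_1\bmod r\rangle ,
$$
where $|\Delta z\rangle$ is a position eigenstate. The position kernel of $\sqrt{\tau_J}$ is a Gaussian Schwartz function, so $V_0|j\rangle\in\mathcal S_J\otimes\mathbb C^r$.

Let $B=\sqrt{\tau_J}\,W_\mu\sqrt{\tau_J}$, which also has a Schwartz kernel, and let $L=r\mathbb Z\times\mathbb Z^{m-1}$. In the double sum for $\langle j'|V_0^\dagger W_\mu V_0|j\rangle$, write $z'=z+w$. The ancilla forces $w\in L$. With $h=j-j'$, Poisson summation in $z$ gives
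$$
\langle j'|V_0^\dagger W_\mu V_0|j\rangle
=\sum_{w\in L}\sum_{l\in\mathbb Z^m}\mathbf e\big(-\tfrac12w^TXw-j'\varphi\cdot w\big)\int e^{ik\cdot x}B(x+y,x)\,dx,\tag{S9}
$$
where
$$
y=\Delta w,\qquad k=\frac{2\pi}\Delta\,(h\varphi-Xw+l).
$$

The integral has modulus $|\operatorname{Tr}BD(\zeta)|$, with $\zeta=(ik-y)/\sqrt2$. We write $Q(y,k)=\frac12\sum_{i\in J}\nu_i(y_i^2+k_i^2)$ for the corresponding $Q(\zeta)$. The term $(h,w,l)=0$ equals $\operatorname{Tr}B=\delta_{\mu,0}$.

Let $\sum'$ run over all nonzero triples $(h,w,l)$ with $|h|<R$. Each value of $h$ occurs at most once in each row and each column of the matrix (S9). The Schur test and Lemma S4 therefore give
$$
\|V_0^\dagger W_\mu V_0-\delta_{\mu,0}\mathbb I\|\le2^{|\mu|/2}\sum{}'e^{-Q(y,k)/2}.\tag{S10}
$$

### B. Choosing the lattice

If $(h,w)\ne0$, then $h\varphi-Xw$ is uniform modulo $\mathbb Z^m$. This is clear when $h\neq0$. If $h=0$ and $w_a\ne0$, condition on the entries of $X$ outside row and column $a$. The entries $X_{ba}$ with $b\ne a$ make the coordinates $b\neq a$ independent and uniform. The entry $X_{aa}$ then does the same for coordinate $a$.

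Set $s=n/(24t)$. Averaging turns the sum over $l$ into an integral, so
$$
\mathbb E\sum{}'e^{-sQ}\le(2R-1)\sum_{w\in L}\Big(\frac\Delta{2\pi}\Big)^m\int e^{-sQ(\Delta w,k)}\,dk+\sum_{l\ne0}e^{-sQ(0,2\pi l/\Delta)}.
$$
As $\Delta\to0$, the last sum vanishes. The first term is a Riemann sum for a Gaussian and tends to
$$
\frac{2R-1}r\prod_{i\in J}\frac1{s\nu_i}=\frac{(2R-1)Z}{2r}\,e^{-n}<e^{-n}.
$$
We can therefore fix $\Delta$, $X$, and $\varphi$ with $\sum'e^{-sQ}\le e^{-n}$. Since $1/(2s)\ge1$,
$$
\sum{}'e^{-Q/2}\le\Big(\sum{}'e^{-sQ}\Big)^{1/(2s)}\le e^{-12t}.
$$

For $|\mu|\le3t$, the error (S10) is now at most $2^{3t/2}e^{-12t}\le2^{-13t-2}$. On $J$ we have $q_i\ge\frac12$. Also $M\le2^{2n+t}\le8^t$, because $t\ge n$. The tolerance in Lemma S5 with $\theta=\frac12$ is thus at least $2^{-13t-2}$, and that lemma gives the code. ∎

## V. Proof of Theorem S3

### A. Flattening the photon-number distribution

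The error of a random-phase construction is controlled by the largest probability in the underlying distribution. For cold modes, the vacuum probability is far larger than $e^{-S}$. We first remove such large probabilities while preserving moments exactly.

**Lemma S7.** *Let $\pi$ be the Poisson distribution with mean $\Lambda\ge20d$, where $d\ge1$ is an integer. There is a probability distribution $\pi'\le2\pi$, supported on integers $\ge\Lambda/5$, with the same moments as $\pi$ through degree $d$.*

*Proof.* Let $b=\lfloor\Lambda/4\rfloor$, so that $b\ge\max(5d,\Lambda/5)$. Since $\pi(m)/\pi(m+1)=(m+1)/\Lambda$, the function $\pi$ is nondecreasing on $[0,4b]$, and
$$
\sum_{m<b}\pi(m)\le2^{-b}\pi(2b).
$$
Put $w=\lfloor2b/d\rfloor\ge b/d$. Let $L_0,\dots,L_d$ be the Lagrange polynomials for the nodes $m_j=2b+jw\in[2b,4b]$. For $0\le m<b$,
$$
|L_j(m)|\le\frac{(4b)^d}{w^d\,j!\,(d-j)!}\le\frac{(8d)^d}{d!}\le(8e)^d\le2^b.
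$$
Obtain $\pi'$ by deleting the mass below $b$ and adding the signed mass $\sum_{m<b}\pi(m)L_j(m)$ at each $m_j$. By Lagrange interpolation, this preserves the expectation of every polynomial of degree $\le d$. The mass added at $m_j$ has modulus at most $\pi(2b)\le\pi(m_j)$, so $0\le\pi'\le2\pi$. ∎

**Lemma S8.** *Suppose that $q_i\ge\theta$ on $J$, where $0<\theta<1$, and let $p$ be the photon-number distribution of $\tau_J$. For each integer $d\ge1$, there is a probability distribution $p'$, bounded by a constant multiple of $p$, that has the same moments through degree $d$ and satisfies*
$$
\max_xp'(x)\le\exp\big(-S(\tau_J)/20+8d\log(1/\theta)\big).
$$

*Proof.* Put $\omega_i=\log(1/q_i)$, so that $g(N_i)=\log(1+N_i)+N_i\omega_i$. Partition $J$ into the group $J_*=\{i:\omega_i<1\}$ and the groups $J_s=\{i:2^s\le\omega_i<2^{s+1}\}$ for $s\ge0$. We construct $p'$ as a product over the groups.

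On $J_*$, we have $N_i\omega_i\le1$ and $\log(1+N_i)>0.4$, so $g(N_i)\le4\log(1+N_i)$. We leave this factor unchanged. Its maximum is $\prod_{i\in J_*}(1+N_i)^{-1}\le e^{-S(\tau_{J_*})/4}$.

On $J_s$, we have $N_i<1$ and hence $N_i\le\frac32\log(1+N_i)$. It follows that
$$
S(\tau_{J_s})\le4\cdot2^s\Lambda_s,\qquad\Lambda_s=\sum_{i\in J_s}\log(1+N_i).
$$
We also leave unchanged the groups with $\Lambda_s<20d$. Every nonempty group has $2^s\le\log(1/\theta)$, so these groups carry total entropy at most $160d\log(1/\theta)$.

For each remaining group, the generating function of the photon numbers is
$$
\prod_{i\in J_s}\frac{1-q_i}{1-q_iz_i}=\exp\sum_{i\in J_s}\sum_{j\ge1}\frac{q_i^j}j\,(z_i^j-1).
$$
The photon-number vector $x$ is therefore a sum of $m$ independent, identically distributed vectors of the form $je_i$ with $j\ge1$, where $m$ is Poisson with mean $\Lambda_s$. Conditioned on $m$, a moment of $x$ of degree $\le d$ is a polynomial in $m$ of degree $\le d$.

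Replace the law of $m$ by the one in Lemma S7. This preserves those moments, at most doubles each probability, and forces $|x|\ge\Lambda_s/5$. The original probability of $x$ is $e^{-\Lambda_s-\omega\cdot x}$. The new maximum is thus at most
$$
2e^{-\Lambda_s}e^{-2^s\Lambda_s/5}\le e^{-S(\tau_{J_s})/20}.
$$
Multiplying the bounds over all groups proves the lemma. ∎

### B. The random-phase code

On $J$ we have $q_i\ge\theta:=t/(2n)$, and $t\log(1/\theta)\le\ell$. Lemma S8 with $d=3t$ gives a distribution with
$$
\max p'\le e^{-63\ell+24\ell}=e^{-39\ell}.
$$
With independent uniform phases $\xi_{x,j}$, define in the Fock basis
$$
V_0|j\rangle=\sum_x\sqrt{p'(x)}\,\xi_{x,j}|x\rangle .
$$
The amplitudes decay exponentially, so these vectors lie in $\mathcal S_J$.

For $|\mu|\le3t$, both $\langle x|W_\mu|x\rangle$ and $\langle x|W_\mu^\dagger W_\mu|x\rangle$ are polynomials in $x$ of degree $\le3t$. Their means under $p'$ are therefore the thermal ones. It follows that the $(j',j)$ entry of $V_0^\dagger W_\mu V_0-\delta_{\mu,0}\mathbb I$ is
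$$
\sum_{x,x':\,(x',j')\ne(x,j)}\sqrt{p'(x)p'(x')}\;\bar\xi_{x',j'}\xi_{x,j}\,\langle x'|W_\mu|x\rangle .
$$
The phase products in this sum are orthonormal random variables. By (S4), its mean square is at most $(\max p')\langle W_\mu^\dagger W_\mu\rangle\le\max p'$.

There are at most $M^3$ indices with $|\mu|\le3t$, and $M\le(3en/t)^t\le e^{3\ell}$. Some choice of phases therefore satisfies
$$
\sum_{|\mu|\le3t}\|V_0^\dagger W_\mu V_0-\delta_{\mu,0}\mathbb I\|^2\le M^3R^2\max p'\le e^{-26\ell}.
$$
Each error is thus at most $e^{-13\ell}$. The tolerance in Lemma S5 is at least $e^{-13\ell}$, because $\theta^{2t}\ge e^{-2\ell}$, $4\cdot32^t\le e^{5\ell}$, and $M^2\le e^{6\ell}$. That lemma gives the code. ∎

## VI. Proofs of Theorem 2 and Corollary 3

*Proof of Theorem 2.* The upper bound is Theorem S1. For the lower bound, write $\mathcal N=\mathcal N_r$ and distinguish two cases.

**Case 1: $\mathcal N\ge600n$.** Let $t=\lfloor\mathcal N/600\rfloor\ge n$. Take $J=\{i:N_i\ge1\}$, let $I$ be its complement, and set $R=\binom{|I|+t}t$. The binomial theorem gives $R\,(n/t)^{|I|}\le(1+n/t)^{|I|+t}$, so $R\le e^n(2t/n)^{|I|}$.

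For $i\in J$, Eq. (S1) gives $1/\nu_i\le4e^{-g(N_i)}$. For $i\in I$, we have $1\le4e^{-g(N_i)}$, since $g(1)=\log4$. Finally, $re^{S(\tau)}\ge(e\mathcal N/n)^n$ by (S1). Combining these bounds,
$$
ZR\le2e^{2n}\Big(\frac{96t}n\Big)^ne^{-S(\tau)}\le2r\Big(\frac{96e\,t}{\mathcal N}\Big)^n\le r .
$$
Theorem S2 and Lemma S6 show that $t_r(\tau)\ge t$.

**Case 2: $\mathcal N<600n$.** Let $t=\lfloor10^{-8}\mathcal N\rfloor$. We may assume $t\ge1$. With $x=\min(\mathcal N,n)\ge\mathcal N/600$, we have $t\le x/20000$. Writing $\ell=\ell(t)$, Eq. (S2) gives
$$
1300\,\ell\le\ell(x)\le n\,g(x/n)\le S(\tau)+\log r .
$$
Note also that $\binom{n+t}t\le(2en/t)^t\le e^{2\ell}$. If $\log r\ge2\ell$, Lemma S6 with $J=\emptyset$ finishes the proof.

Otherwise, take $J=\{i:N_i\ge t/n\}$. The remaining modes have entropy at most $n\,g(t/n)\le2\ell$, so $S(\tau_J)\ge1296\,\ell$. Theorem S3 and Lemma S6 again show that $t_r(\tau)\ge t$. ∎

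*Proof of Corollary 3.* Let $\tau$ be the Gaussian state with the same mean and covariance as the given state $\psi$. It is mixed, since a pure Gaussian state is the only state with its first two moments.

The sum of the symplectic eigenvalues is at most half the trace of the covariance matrix. Indeed, conjugate columns of the symplectic matrix in Williamson's decomposition have symplectic product one, so their squared lengths sum to at least two. Hence $\sum_iN_i\le E$.

Concavity of $g$ gives $\mathcal N_1\le\sum_iN_i$, and so $t_1(\tau)\le CE+3$. Some moment of $\psi$ of order at most $CE+4$ therefore differs from that of $\tau$. This produces a nonzero cumulant in the stated range.

For the converse, take all $N_i=E/n$, so that $\mathcal N_1=E$. Theorem 2 gives a pure $\lfloor cE\rfloor$-impostor. It has the first two moments of the mixed state $\tau$, so it has mean photon number $E$ and is not Gaussian. ∎

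## VII. Proof of Theorem 4

Write $K=t/n\ge1$, so that $F=\sum_i\log\dfrac K{\nu_i+K/\nu_i}$.

### A. Lower bound

Let $\rho$ be a $t$-impostor. Set $\chi(\zeta)=\operatorname{Tr}\rho D(\zeta)$ and $h=\lfloor t/2\rfloor\ge t/3$. Write $D(\zeta)=e^{iL}$. In the state $\tau$, the observable $L$ is a centered Gaussian with variance $2Q(\zeta)$. Taylor's theorem, applied in both states, gives
$$
|\chi(\zeta)-e^{-Q}|\le\frac{2\langle L^{2h}\rangle}{(2h)!}=\frac{2Q^h}{h!}\le2\Big(\frac{eQ}h\Big)^h .
$$
Consequently, $|\chi(\zeta)|\le3e^{-Q(\zeta)}$ whenever $Q(\zeta)\le h/e^2$.

Let $b=h/(4e^2n)$, so that $K/(12e^2)\le b\le K$. Draw the $\zeta_i$ independently and uniformly from the discs $\nu_i|\zeta_i|^2\le b$. For a purification $\psi$ of $\rho$, define
$$
\sigma=\mathbb E\,D(\zeta)|\psi\rangle\langle\psi|D(\zeta)^\dagger .
$$
Two independent draws satisfy $Q(\zeta-\zeta')\le4nb=h/e^2$. Therefore
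$$
\operatorname{Tr}\sigma^2=\mathbb E|\chi(\zeta-\zeta')|^2\le9\prod_i\frac{\nu_i}{\pi b}\int_{\mathbb C}e^{-2\nu_i|z|^2}\,d^2z=9\,(2b)^{-n}.
$$

The marginal of $\sigma$ on the purifying system still has entropy $S(\rho)$. Mode $i$ has mean photon number $N_i+b/(2\nu_i)$. Using $S(\sigma)\ge-\log\operatorname{Tr}\sigma^2$, subadditivity, and (S1), we obtain
$$
S(\rho)\ge\sum_i\log\frac{2b}{e\,(\nu_i+b/(2\nu_i))}-\log9\ge F-n\log(6e^3)-\log9\ge F-7n .
$$
Since $S(\rho)\ge0$, it follows that $S_{\min}\ge[F]_+-7n$.

### B. Upper bound

Let $J=\{i:N_i\ge1\text{ and }\nu_i^2>K\}$, let $I$ be its complement, and let $Z$ be as in Theorem S2. On $J$ we have $\nu_i+K/\nu_i\le2\nu_i$. On $I$ we have $\nu_i^2\le\frac94K$, so $\nu_i+K/\nu_i\le\frac{13}4K/\nu_i$. Together with (S1), these bounds give
$$
S(\tau_I)+\log(2Z)\le F+n\log48+n+\log4\le F+7n.\tag{S11}
$$

If $Z\ge1$, Theorem S2 with $R=1$ and $r=\lceil Z\rceil\le2Z$ gives a $t$-impostor $\rho_J$ of $\tau_J$ with entropy at most $\log(2Z)$. By (S11), the impostor $\tau_I\otimes\rho_J$ has entropy at most $F+7n$.

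If $Z<1$, Theorem S2 gives a $(t,R,1)$-code $V$ on $J$ with $R=\lfloor1/Z\rfloor\ge1/(2Z)$. List the eigenvalues of $\tau_I$ as $w_1\ge w_2\ge\cdots$, with Fock eigenvectors $|x_j\rangle$. Cut the list into consecutive blocks of length $R$, and set
$$
\psi_a=\sum_{j\in\text{block }a}\sqrt{w_j}\,|x_j\rangle\otimes V|j\bmod R\rangle,\qquad
\rho=\sum_{a\ge1}|\psi_a\rangle\langle\psi_a| .
$$
As in Lemma S6, the code condition removes the cross terms, so $\rho$ is a $t$-impostor. All its moments are finite, since its marginal on $I$ is $\tau_I$ and its marginal on $J$ is supported on the range of $V$.

The $\psi_a$ are orthogonal, so $S(\rho)$ is the Shannon entropy of the block weights $P_a=\|\psi_a\|^2$. We bound it by the cross entropy with the distribution $(\frac12,\frac12P_1,\frac12P_2,\dots)$. For $j$ in block $a\ge2$, we have $P_{a-1}\ge Rw_j$. Hence
$$
S(\rho)\le\log2+\sum_jw_j\big[\log(1/w_j)-\log R\big]_+ .
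$$
Under the weights $w_j$, the variable $\log(1/w_j)$ has mean $S(\tau_I)$. With $\omega_i=\log(1/q_i)$, its variance is
$$
\sum_{i\in I}\omega_i^2N_i(N_i+1)=\sum_{i\in I}\Big(\frac{\omega_i/2}{\sinh(\omega_i/2)}\Big)^2\le n .
$$
Using (S11), we conclude that
$$
S(\rho)\le\log2+\big[S(\tau_I)+\log(2Z)\big]_++\sqrt n\le[F]_++9n .
$$
This completes the proof of Theorem 4. ∎
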